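# Intervals for the oracle class probability in logistic regression with arbitrary features: Minimax length and a phase transition in the confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conformal confidence bands for the oracle Receiver Operating Characteristic (ROC) curve are assembled from intervals for the true class probability of each test subject. We determine how short such intervals can be in a correctly specified logistic model with $n$ observations and $d$ features. Coverage $1-\alpha\ge 3/4$ is required in finite samples, marginally over the data and the new subject, for every feature distribution and every coefficient vector. Suppose that $n/d\to\infty$. If $\alpha$ exceeds $\sqrt{d/n}$ by a sufficient power of $\log(n/d)$, the minimax expected length is $\{1+o(1)\}z\sqrt{d/n}$, where $z$ is the upper $\alpha/2$ normal quantile. This is the worst-case length of the Wald formula, with its exact constant. For $\alpha\le\sqrt{d/n}$ and $d\ge3$, the minimax length is instead $\min\{1,d/(n\alpha)\}$, up to a power of $\log(n/d)$. Our intervals adapt to the Brier risk of the oracle and yield finite-sample simultaneous bands for its test-set ROC curve. The construction is not computationally efficient.

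*Key words and phrases:* Arbitrary design, logistic model, marginal coverage, minimax length, oracle ROC curve.

## 1. Introduction

The uncertainty of a classifier should be measured against the true class probability, so that both bias and variance are counted. Zheng, Yang and Song (2025) develop this view for the logistic model. They form a conformal interval for the unobserved oracle score of each test subject, and combine these intervals into bands for the oracle ROC curve and the Youden index. Li and Engelhard (2026) similarly use individual intervals to bound the optimal area under the curve.

The individual intervals are the difficult part, because oracle scores are never observed. Zheng, Yang and Song (2025) substitute a proxy, assume that it is consistent (their Condition 1), and obtain asymptotic coverage. They ask for this requirement to be relaxed. In this article we ask what can be guaranteed from the logistic model alone, and at what length.

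### 1.1 Problem setting

Let $(X_i,Y_i)$, $i\le n+1$, be independent draws from a law $P$ with $X\in\mathbb R^d$ and

$$P(Y=1\mid X=x)=\pi(x)=\sigma(x^T\beta),\qquad \sigma(t)=1/(1+e^{-t}).\tag{1.1}$$

Let $\mathcal P_d$ be the set of all such laws. There is no moment, conditioning or overlap assumption, and no bound on $\beta$. A possibly randomized procedure maps the first $n$ observations and $X_{n+1}$ to a set $PI\subseteq[0,1]$. It is *valid* if

$$P\{\pi(X_{n+1})\in PI\}\ge1-\alpha\quad\text{for all }P\in\mathcal P_d.\tag{1.2}$$

This is a finite-sample, uniform version of the coverage in Lemma 1 of Zheng, Yang and Song (2025). Related notions of average coverage are studied by Cai, Low and Ma (2014) and Armstrong, Kolesár and Plagborg-Møller (2022). Some model is needed, since fully distribution-free intervals cannot shrink for nonatomic features and noisy labels (Barber, 2020).

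Throughout, $0<\alpha\le1/4$, $n\ge d$, and $z$ is the upper $\alpha/2$ standard normal quantile. Put

$$m=(n+1)/d,\qquad B(P)=E[\pi(X)\{1-\pi(X)\}]\le1/4 .$$

Thus $B(P)$ is the Brier risk of the oracle. Writing $\mathrm{LEN}$ for Lebesgue measure, we study

$$L(n,d,\alpha;B_0)=\inf_{PI\text{ valid}}\ \sup_{P\in\mathcal P_d:\,B(P)\le B_0}E\,\mathrm{LEN}(PI).$$

The choice $B_0=1/4$ gives the unrestricted minimax length. The letters $c,C$ denote positive universal constants.

The benchmark is the Wald formula. With $w=\pi(1-\pi)$ and an invertible information matrix $\Sigma=E\{w(X)XX^T\}$, the Cauchy–Schwarz inequality bounds its average length by

$$2z\,E\big[w(X)\{X^T(n\Sigma)^{-1}X\}^{1/2}\big]\le2z\sqrt{B(P)\,d/n}.\tag{1.3}$$

Equality holds for $d$ equally likely categories with a common class probability.

### 1.2 Intervals from existing theory

Normal approximations in growing dimension require regular designs (He and Shao, 2000; Sur and Candès, 2019; Guo et al., 2021). For arbitrary designs, the available results control global error. Examples are the Hellinger bounds of Baraud and Chen (2024) and the sharp likelihood-ratio bounds of Chardon, Pathak and Zhivotovskiy (2026).

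A squared error of order $d/n$, up to logarithms, gives valid intervals of length about $\sqrt{d/(n\alpha)}$ by Markov's inequality. This is the best bound that we can extract from earlier work. The following example shows that an estimation rate alone cannot give more.

**Example 1.** Suppose that there are $p'$ candidate features and that at most $p\le n$ coordinates of $\beta$ are nonzero. The squared estimation error is again of order $p/n$, up to logarithms.

**Proposition 1.** *In Example 1, if $p'\ge p/\alpha$, the minimax expected length of sets with coverage $1-\alpha$ over the sparse model lies between $c\min\{1,\sqrt{p/(n\alpha)}\}$ and $C\sqrt{p\log(ep'n)/(n\alpha)}$.*

We show that model (1.1) behaves much better. The bound (1.3) is attained to first order, although the design may be arbitrarily irregular and $n/d$ may diverge arbitrarily slowly. This remains true until $\alpha$ falls to about $m^{-1/2}$, and for $d\ge3$ it fails below that level. At the transition, the optimal length is $m^{-1/2}$ while Markov's inequality gives $m^{-1/4}$, both up to logarithms.

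## 2. Minimax intervals for the oracle probability

### 2.1 Construction

Fit a pilot $\hat\pi_i=\sigma(x_i^T\hat\beta)$ from a small share of the labels, and put $w_i=\hat\pi_i(1-\hat\pi_i)$. The classical one-step correction projects residuals onto the tangent space $\{(w_ix_i^Tu)_i:u\in\mathbb R^d\}$. It is accurate if $\pi-\hat\pi$ is close to that space. For an irregular design this can fail, because a few enormous logit errors are hidden by the saturation of $\sigma$.

Our main tool is a substitute for this linearization (Lemma 4). Set aside the rows with extreme fitted probabilities and a small share of influential rows. On the rest,

$$\pi-\hat\pi=\text{tangent vector}+f+e,\tag{2.1}$$

where $\|e\|_1$ is of order $d$, and $f$ belongs to a known list whose log-cardinality is of order $d/\sqrt m$, both up to powers of $\log m$. The nonlinear part of the model therefore has far fewer than $d$ degrees of freedom.

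We estimate the tangent part by projection, which produces the Wald term. We estimate the remaining bias by a robust search over a finite list. The influential rows are then treated in the same way, in geometrically smaller layers. Algorithm 1 in Appendix A gives the details.

### 2.2 Theoretical coverage guarantee

**Theorem 1.** *For all $n\ge d\ge1$ and $\alpha\in(0,1/4]$, the interval of Algorithm 1 satisfies (1.2). For every $P\in\mathcal P_d$,*

$$E\,\mathrm{LEN}(PI)\le\frac{2z\{\sqrt{B(P)}+\varepsilon(m)\}}{\sqrt m}+\frac{C\log^{12}(em)}{m\alpha},\tag{2.2}$$

*where $\varepsilon(m)$ depends only on $m$ and tends to zero as $m\to\infty$.*

The algorithm does not know $B(P)$. Its length bound improves automatically when the classes are better separated.

### 2.3 Interval length

Both terms of (2.2) are needed, apart from the logarithmic factor.

**Theorem 2.** *(a) Fix $B_0\in(0,1/4]$. As $m\to\infty$, uniformly in $d\ge1$ and $\alpha\in[1/m,1/4]$,*

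$$L(n,d,\alpha;B_0)\ge\{2-o(1)\}\,z\sqrt{B_0/m}.$$

*(b) If $d\ge3$ and $B_0\ge1/m$, then $L(n,d,\alpha;B_0)\ge c\min\{1,1/(m\alpha)\}$ for all $\alpha\in(0,1/4]$.*

Combining the two theorems gives the following.

**Corollary 1.** *Fix $B_0\in(0,1/4]$ and let $m\to\infty$.*

*(a) If $\alpha\le1/4$ and $\alpha\sqrt m/\log^{12}m\to\infty$, then*

$$L(n,d,\alpha;B_0)=\{2+o(1)\}\,z\sqrt{B_0d/n},$$

*and one procedure attains this for every $B_0$.*

*(b) If $d\ge3$ and $\alpha\le m^{-1/2}$, then, for large $m$, the ratio of $L(n,d,\alpha;B_0)$ to $\min\{1,d/(n\alpha)\}$ lies between $c$ and $C\log^{12}m$.*

**Remark 1.** For $d\ge3$ and $\alpha=m^{-t}$ with $0<t\le1$, the minimax length is $m^{-\min\{1/2,\,1-t\}+o(1)}$. The second regime arises from small subgroups at raised risk within a population at negligible risk. Such a subgroup may produce no cases in the sample.

## 3. Application to Oracle ROC Confidence Bands

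Let $(X_j,Y_j)$, $j\le T$, be an independent test set from $P$, with $T_1$ cases and $T_0$ controls. The oracle sensitivity and specificity of Zheng, Yang and Song (2025) are $Sens_0(t)=S_1(t)$ and $Spec_0(t)=1-S_0(t)$, where

$$S_y(t)=T_y^{-1}\sum_{j:Y_j=y}1\{X_j^T\beta>t\}.$$

Choose $\alpha_0\in(0,1)$ and an integer $r\ge0$ such that $\alpha=\alpha_0(r+1)/T\le1/4$. Let $[b_j^{lo},b_j^{up}]$ be the output of Algorithm 1 at $X_j$.

**Corollary 2.** *For every $P\in\mathcal P_d$, with probability at least $1-\alpha_0$,*

$$\sum_{j:Y_j=y}1\{b_j^{lo}>\sigma(t)\}-r\ \le\ T_yS_y(t)\ \le\sum_{j:Y_j=y}1\{b_j^{up}>\sigma(t)\}+r$$

*simultaneously for all $t\in\mathbb R$ and each nonempty class $y$.*

Indeed, the expected number of uncovered subjects is at most $\alpha T$, so it exceeds $r$ with probability at most $\alpha_0$. On the same event, maximizing the lower and upper envelopes of $S_1-S_0$ gives an interval for the oracle Youden index.

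For $r=0$ the band has the form proposed by Zheng, Yang and Song (2025), and it requires the small level $\alpha_0/T$. For fixed $\alpha_0$, Corollary 1 shows that the Bonferroni–Wald length remains available for test sets of size up to about $\sqrt{n/d}$. Our optimality claims concern the individual intervals and not the band.

## 4. Discussion

Under a correct logistic model, the worst-case Wald length can be reached at any fixed confidence level as soon as $d=o(n)$. The cost of irregular features appears when $\alpha$ falls to about $\sqrt{d/n}$. Proposition 1 shows that variable selection can be more costly, since it can force the factor $\alpha^{-1/2}$.

Several limitations remain. Coverage is marginal and relies on (1.1). The logarithmic factor in (2.2) has not been optimized, so the second regime is determined only up to that factor. Finally, Algorithm 1 searches exponentially long lists and has large constants. It establishes what is possible, and a practical procedure with the same guarantee remains to be found.

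## Appendix

### A. Algorithm for the oracle probability interval

Let $N=n+1$, and let $C_0$ and then $m_0$ be sufficiently large universal constants. Put

$$\ell=\log m,\quad\gamma=\frac1\ell,\quad w_0=\frac{\gamma}{\sqrt m},\quad D=C_0d\ell^2,\quad s=\frac{C_0D}{w_0},\quad a=\frac1{\ell^2\sqrt m}+\frac{\ell^{11}}{m\alpha}.$$

The layers are the integers $k\ge1$ with $q_k=\gamma^{k-1}>w_0$. There are at most $\ell$ of them. Put $\kappa_k=2/(\gamma q_km)$ and $a_k=a/\sqrt{q_k}$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. With $\epsilon=m^{-1/5}$, let $z'$ be the least $x\ge1/2$ such that

$$\min\big[2\bar\Phi(x)+2\sqrt\epsilon,\ 2\exp\{-x^2/(2+\epsilon x)\}\big]\le(1-\gamma)\alpha.\tag{A.1}$$

**Algorithm 1.** If $m<m_0$ or $\alpha<1/m$, output $[0,1]$. Otherwise proceed as follows.

*Step I:* List all $N$ feature vectors in random order as $x_1,\dots,x_N$. Draw independent marks $A_i\sim Ber(\gamma)$ and $\chi_i\sim Ber(1-\gamma)$. Set both marks to zero for the new subject.

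*Step II:* Compute the pilot $\hat\pi$ of Lemma 1 from the labels with $A_i=1$, and put $w_i=\hat\pi_i(1-\hat\pi_i)$. Each index with $A_i=0$ and $w_i<w_0$ receives the interval $\hat\pi_i\pm(w_0+a)$. The other indices with $A_i=0$ form $\mathcal I_1$.

*Step III:* For each layer $k$, run the following steps with $\kappa=\kappa_k$.

*Step III.a:* Apply Lemma 4 to $\mathcal I_k$ to obtain a set $G_k'$ and a list $\mathcal L_k$.

*Step III.b:* Apply Lemma 2 to the rows $\{\gamma/(w_i+\gamma)\}^{1/2}w_ix_i$, $i\in G_k'$, to obtain weights $\lambda_i$. Put $c_i=\lambda_i\{\gamma/(w_i+\gamma)\}^{1/2}$ and $G_k=\{i\in G'_k:\lambda_i=1\}$. Let $H$ be the orthogonal projection onto $\{(c_iw_ix_i^Tu)_{i\in G_k'}:u\in\mathbb R^d\}$.

*Step III.c:* Put $Z_i=c_i\chi_i(Y_i-\hat\pi_i)/(1-\gamma)$ for $i\in G'_k$. Compute $\hat b$ from Lemma 5, with tolerance $a_k$ and list $\{(c_if_i)_i:f\in\mathcal L_k\}$.

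*Step III.d:* Give each $i\in G_k$ the interval

$$\hat\pi_i+\frac{(HZ)_i+\hat b_i}{c_i}\ \pm\ \frac{z'v_i+3a_k}{c_i},\qquad v_i=\Big(\frac{\gamma H_{ii}}{1-\gamma}\Big)^{1/2}+a_k .$$

Set $\mathcal I_{k+1}=\mathcal I_k\setminus G_k$.

*Step IV:* Give $[0,1]$ to the indices left after the last layer. Output the interval of the new subject, with its endpoints clipped to $[0,1]$.

A label is read only if one of its marks equals one, so the new subject's label is never used. The representatives and weights chosen below satisfy semialgebraic conditions and can be selected measurably.

### B. Proof of Theorem 1

In Lemmas 1–5 the features are fixed, and the labels are independent with means $\pi_i=\sigma(x_i^T\beta)$. Write

$$h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .$$

We use the standard fact that at most $Q$ closed halfspaces in a space of dimension at most $r\le Q$ produce at most $(eQ/r)^r$ membership patterns.

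The first lemma is a version of the finite-sieve argument of Barron and Cover (1991).

**Lemma 1.** *Let $m\ge1$, and suppose that each label is revealed independently with probability $\gamma$. There is an estimator $\hat\pi_i=\sigma(x_i^T\hat\beta)$ such that, with probability at least $1-\delta$,*

$$\sum_{i\le N}h^2(\hat\pi_i,\pi_i)\le C\{d\log(em)+\log(1/\delta)\}/\gamma .$$

*Proof.* The vector $(\lfloor m\sigma(x_i^T\beta')\rfloor)_{i\le N}$ is determined by at most $Nm$ halfspaces in $\beta'$. It therefore takes at most $(em^2)^d$ values. Choose one logistic probability vector $p$ for each value, and put $\bar p_i=(p_i+1/m)/(1+2/m)$. Let $\hat\pi$ be a representative whose $\bar p$ maximizes the likelihood of the revealed labels.

For the representative of the truth, the likelihood ratio of $\bar p$ to $\pi$ is at least $(1+2/m)^{-N}\ge e^{-2d}$. For any fixed $\bar p$, the square root of this ratio has expectation $\prod_i\{1-\gamma h^2(\bar p_i,\pi_i)/2\}$. By Markov's inequality and a union bound, the selected vector has $\sum_ih^2(\bar p_i,\pi_i)>t$ with probability at most $(em^2)^de^{d-\gamma t/2}$. Finally, $h$ is a metric and $\sum_ih^2(p_i,\bar p_i)\le2N/m=2d$. □

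From now on $m\ge m_0$. Write $h_i=h(\hat\pi_i,\pi_i)$ and $\Delta_i=x_i^T(\beta-\hat\beta)$. Call the pilot *successful* if $\sum_ih_i^2\le D$. By Lemma 1 this has probability at least $1-m^{-2}$. We need four elementary inequalities:

$$w_i\min(\Delta_i^2,1)\le Ch_i^2,\qquad(\pi_i-\hat\pi_i)^2\le Ch_i^2(w_i+|\pi_i-\hat\pi_i|),\tag{B.1}$$

$$|\pi_i-\hat\pi_i-w_i\Delta_i|\le Ch_i^2\ \text{ if }|\Delta_i|\le1,\qquad|\pi_i-\hat\pi_i|\le Ch_i^2\ \text{ if }|\Delta_i|>1.\tag{B.2}$$

For the first, $h$ is comparable to distance on the scale $\arcsin\sqrt\sigma$. This function has derivative $\sqrt{\sigma'}/2$, and $|(\log\sigma')'|\le1$. The second follows from $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$, applied to the class with the smaller fitted probability. The third follows from Taylor's formula, $|\sigma''|\le\sigma'$ and the first. For the fourth, the true and fitted probabilities $p,q$ of one of the two classes differ by a factor of at least $\sqrt e$, and then $|p-q|\le C(\sqrt p-\sqrt q)^2$.

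The *leverages* of a subspace are the diagonal entries of its orthogonal projection.

**Lemma 2** (Cohen et al., 2015, Theorem 2). *For any finite family of vectors $r_i\in\mathbb R^d$ and any $\kappa>0$, there are weights $\lambda_i\in[0,1]$, at most $d/\kappa$ of which differ from one, such that the subspace $\{(\lambda_ir_i^Tu)_i:u\in\mathbb R^d\}$ has all leverages at most $\kappa$.*

In Lemmas 3–5 we assume $1/m\le\kappa\le2\ell^2/\sqrt m$, which holds for every $\kappa_k$. Put $K=\lfloor2\kappa s\rfloor$. If $K\ge1$, then

$$d/m\le\kappa s\le K\le N/3,\qquad\text{and so}\qquad N/K\le m^2.\tag{B.3}$$

The next lemma is the central step. It controls a vector that is small outside an unknown set $O$, however large it is on $O$. The device of a random sample that happens to avoid $O$ is borrowed from Clarkson and Shor (1989).

**Lemma 3.** *Let $W\subseteq\mathbb R^{\mathcal I}$ be a subspace of dimension at most $d$, with leverages at most $\kappa$. There is a random family $\mathcal U$ of at most $e^{CK\ell}$ subspaces of $W$, each of dimension at most $3K$, with the following property. For each fixed $\tau\in W$ and $O\subseteq\mathcal I$ with $|O|\le s$, with probability at least $1-m^{-2}$,*

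$$\min_{U\in\mathcal U}\mathrm{dist}(\tau,U)^2\le32\sum_{i\notin O}\tau_i^2 .$$

*Proof.* Using an orthonormal basis of $W$, write $\tau_i=r_i^Tu$, where $\sum_ir_ir_i^T=\mathrm{Id}$ and $\|r_i\|^2\le\kappa$. If $K=0$, then $\sum_{i\in O}\tau_i^2\le\kappa s\|\tau\|^2\le\|\tau\|^2/2$, and the zero subspace suffices.

Let $K\ge1$, and put $\theta=11\ell$ and $\rho=\kappa\theta\le1/2$. Include each index in a set $R$ independently with probability $\rho$. Put $M_R=\rho^{-1}\sum_{i\in R}r_ir_i^T$, and let $U(R)$ be the span of its eigenvectors with eigenvalue at most $1/8$.

The event $R\cap O=\emptyset$ has probability at least $e^{-2\rho s}$. Condition on it. Then $M_R$ has mean $M=\sum_{i\notin O}r_ir_i^T\preceq\mathrm{Id}$, and $\mathrm{tr}(\mathrm{Id}-M)\le\kappa s$. Hence the span $F$ of the eigenvectors of $M$ with eigenvalue above $1/2$ has codimension at most $2\kappa s$.

For independent random matrices with $0\preceq\Xi_i\preceq\mathrm{Id}$, Lemmas 3.4 and 5.8 of Tropp (2012) give

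$$E\,\mathrm{tr}\exp\Big(-\sum_i\Xi_i\Big)\le\mathrm{tr}\exp\Big\{-(1-e^{-1})\sum_iE\Xi_i\Big\}.$$

Apply this to the compressions to $F$ of $1\{i\in R\}r_ir_i^T/\kappa$, $i\notin O$. Their sum is the compression of $\theta M_R$. Thus the expected number of eigenvalues at most $1/8$ of the compression of $M_R$ is at most

$$d\exp\{\theta/8-(1-e^{-1})\theta/2\}\le dm^{-2}\le\kappa s/4 .$$

With conditional probability at least $3/4$ there are at most $\kappa s$ such eigenvalues. In that case $\dim U(R)\le3\kappa s\le3K$ by interlacing. Also, $u^TM_Ru\le4u^TMu$ with conditional probability at least $3/4$, and then

$$\mathrm{dist}\{u,U(R)\}^2\le8u^TM_Ru\le32\sum_{i\notin O}\tau_i^2 .$$

One draw of $R$ therefore has both properties with unconditional probability at least $e^{-2\rho s}/2$. Take $\lceil4\ell e^{2\rho s}\rceil\le e^{CK\ell}$ independent draws, and replace any $U(R)$ of dimension above $3K$ by zero. □

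**Lemma 4.** *Fix the pilot and a set $\mathcal I$ on which $w_i\ge w_0$. Without knowing $\beta$, one can construct a set $G'\subseteq\mathcal I$ with $|\mathcal I\setminus G'|\le d/\kappa$ and a random list $\mathcal L\subset\mathbb R^{G'}$ of size at most $e^{CK\ell}$, with the following property. If the pilot is successful, then with probability at least $1-m^{-2}$ there are $u\in\mathbb R^d$ and $f\in\mathcal L$ such that*

$$\pi_i-\hat\pi_i=w_ix_i^Tu+f_i+e_i\quad(i\in G'),\qquad\|e\|_1\le D_1:=CD .$$

*Proof.* Apply Lemma 2 to the rows $\sqrt{w_i}\,x_i$. Let $G'=\{i:\lambda_i=1\}$ and $W=\{(\lambda_i\sqrt{w_i}\,x_i^Tu)_i:u\in\mathbb R^d\}$, and take $\mathcal U$ from Lemma 3.

Let $[t]$ denote $t$ clipped to $[-2,2]$. For $U\in\mathcal U$, consider the vectors

$$F(\tau'')=\big(w_i[\tau_i''/\sqrt{w_i}]\big)_{i\in G'},\qquad\tau''\in U.$$

Their entries lie in $[-1/2,1/2]$. Put in $\mathcal L$ one representative for each value of $(\lfloor mF_i\rfloor)_i$. These values are determined by at most $N(m+1)$ halfspaces in $U$, so (B.3) gives $|\mathcal L|\le e^{CK\ell}$. If $K=0$, then $\mathcal L=\{0\}$. Each $F(\tau'')$ is within $\ell_1$ distance $N/m=d$ of $\mathcal L$.

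Now let $\tau_i=\lambda_i\sqrt{w_i}\Delta_i$ and $O=\{i\in\mathcal I:|\Delta_i|>1\}$. By (B.1), $\sum_{i\in O}w_i\le CD$, so $|O|\le s$. Also $\sum_{i\notin O}\tau_i^2\le CD$. With the stated probability, Lemma 3 gives $\tau=\tau'+\tau''$, where $\tau''$ lies in a member of $\mathcal U$, $\tau'\in W$ and $\|\tau'\|^2\le CD$. On $G'$ this reads

$$\Delta_i=\Delta_i'+\Delta_i'',\qquad\Delta_i'=x_i^Tu,\qquad\Delta''_i=\tau_i''/\sqrt{w_i},\qquad\sum_{i\in G'}w_i\Delta_i'^2\le CD,$$

for some $u\in\mathbb R^d$. Put $\tilde e_i=\pi_i-\hat\pi_i-w_i\Delta_i'-w_i[\Delta_i'']$.

If $i\notin O$, then $|\Delta_i''-[\Delta_i'']|\le(|\Delta_i'|-1)_+\le\Delta_i'^2$. Hence (B.2) gives $|\tilde e_i|\le Ch_i^2+w_i\Delta_i'^2$.

If $i\in O$, then (B.2) gives $|\tilde e_i|\le Ch_i^2+w_i(1+\Delta_i'^2)+2w_i$, and $w_i\le Ch_i^2$ by (B.1).

Summing gives $\|\tilde e\|_1\le CD$. Replacing $F(\tau'')$ by its representative adds at most $d$. □

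The last lemma combines Maurey's sampling argument (Pisier, 1981) with a thresholded form of minimum-distance selection (Devroye and Lugosi, 2001).

**Lemma 5.** *Let $H$ be an orthogonal projection on at most $N$ coordinates, with diagonal entries at most $\kappa$. Let $\mathcal L$ be a fixed list of size at most $e^{CK\ell}$. Let $Z$ have independent coordinates, each confined to an interval of length two. Suppose that $g=EZ$ lies in $\mathrm{range}(H)+f+e$ for some $f\in\mathcal L$ and $\|e\|_1\le D_1$. For each tolerance $t>0$ there is an estimator $\hat b$ of $b=(\mathrm{Id}-H)g$ such that, with probability at least $1-m^{-2}$,*

$$\#\{i:|\hat b_i-b_i|>2t\}\le C\Big(\frac{D_1}t+\frac{D_1^2/s+K\ell}{t^2}\Big).$$

*Proof.* Let $\mathcal M$ consist of all averages of $K$ vectors, each of which is zero or $\pm D_1$ times a coordinate vector. Put $\mathcal M=\{0\}$ if $K=0$. By (B.3), $|\mathcal M|\le\binom{2N+K}K\le e^{CK\ell}$.

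The vector $e$ is the mean of a random vector of the kind just described. If $K\ge1$, the average $e'$ of $K$ independent copies has $E\|H(e-e')\|^2\le\kappa D_1^2/K\le D_1^2/s$. If $K=0$, then $\|He\|^2\le\kappa D_1^2\le D_1^2/s$. Hence the list

$$\mathcal B=\{(\mathrm{Id}-H)f'-He':f'\in\mathcal L,\ e'\in\mathcal M\}$$

contains a vector $b^*$ with

$$b=b^*+e+e'',\qquad\|e''\|^2\le D_1^2/s .$$

In particular, $\#\{i:|b_i-b_i^*|>t\}\le2D_1/t+4D_1^2/(st^2)$. If $K=0$, then $\mathcal B$ has one element, and we take it as $\hat b$.

Let $K\ge1$. For $b',b''\in\mathcal B$, define $\psi=\psi(b',b'')$ by $\psi_i=\mathrm{sign}(b_i'-b_i'')1\{|b_i'-b_i''|>t\}$. Let $\hat b$ minimize over $\mathcal B$ the criterion

$$\Gamma(b')=\max_{b''\in\mathcal B}\big\{|\langle\psi,(\mathrm{Id}-H)Z-b'\rangle|-t\|\psi\|^2/4\big\}.$$

By Hoeffding's inequality and a union bound, with probability at least $1-m^{-2}$ every $\psi=\psi(b^*,b'')$ satisfies

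$$|\langle\psi,(\mathrm{Id}-H)(Z-g)\rangle|\le C\sqrt{K\ell}\,\|\psi\| .$$

On this event, maximizing a quadratic in $\|\psi\|$ gives

$$\Gamma(\hat b)\le\Gamma(b^*)\le\Gamma_0:=D_1+C(D_1^2/s+K\ell)/t .$$

For $\psi=\psi(\hat b,b^*)=-\psi(b^*,\hat b)$ it follows that

$$t\|\psi\|^2\le\langle\psi,\hat b-b^*\rangle\le t\|\psi\|^2/2+2\Gamma_0 .$$

Thus $\#\{i:|\hat b_i-b_i^*|>t\}\le4\Gamma_0/t$, which proves the lemma. □

*Proof of Theorem 1.* When the algorithm outputs $[0,1]$ at the outset, the second term of (2.2) is at least one for a suitable $C$. Assume therefore that $m\ge m_0$ and $\alpha\ge1/m$.

*Reduction to a fixed design.* Condition on $x_1,\dots,x_N$. By exchangeability, the new subject's index is uniform. Consider a reference experiment in which all $N$ labels are available and all marks are random. Let $P_i$ be its law given $A_i=\chi_i=0$, an event of probability at least $\gamma/2$. If $PI_i$ is the interval assigned to index $i$, the miscoverage of Algorithm 1 is $N^{-1}\sum_iP_i(\pi_i\notin PI_i)$.

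The marks $(A_i)$ and the labels that they reveal will be called the pilot data. They determine all index sets, weights, projections and unclipped interval lengths.

*Exceptional indices.* Condition on pilot data for which the pilot is successful. By (B.1), an index missed in Step II has $h_i^2\ge ca$. There are at most $CD/a$ of these.

In layer $k$, the coordinates of $Z$ are independent, with means $g_i=c_i(\pi_i-\hat\pi_i)$, and they are independent of $\mathcal L_k$. Since $c_i\le1$, Lemma 4 supplies the hypothesis of Lemma 5. Here

$$D_1\le Cd\ell^2,\qquad D_1^2/s\le Cd\ell/\sqrt m,\qquad K\ell\le Cd\ell^5/(q_k\sqrt m).$$

So, with probability at least $1-2m^{-2}$, the number of indices with $|\hat b_i-b_i|>2a_k$ is at most

$$CN\Big(\frac{\ell^2}{ma}+\frac{\ell^5}{m^{3/2}a^2}\Big).\tag{B.4}$$

Put $\xi=Z-g$. Since $E(Y_j-\hat\pi_j)^2\le w_j+|\pi_j-\hat\pi_j|$, we have $\mathrm{Var}(\xi_j)\le\gamma/(1-\gamma)$ whenever $|\pi_j-\hat\pi_j|\le\gamma$. By (B.1), the set $J$ of the other indices has size at most $CD/\gamma^2$, and their variances are at most two. Let $\nu_i=2\sum_{j\in J}H_{ij}^2$. Then $\sum_i\nu_i\le C\kappa_kD/\gamma^2$. Hence the number of indices with $\nu_i>a_k^2$ is also bounded by (B.4).

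Let $\mathcal E$ be the union of these three kinds of exceptional indices over all layers. If the pilot or any application of Lemmas 4 and 5 fails, let $\mathcal E$ contain all indices. We have $a\ge\ell^{11}/(m\alpha)$ and $a^2\ge4\ell^9/(m^{3/2}\alpha)$. Therefore, in the reference experiment,

$$E|\mathcal E|/N\le C\ell(\alpha\ell^{-9}+\alpha\ell^{-4}+m^{-2})\le C\alpha\ell^{-3}.$$

It follows that

$$N^{-1}\sum_iP_i(i\in\mathcal E)\le2E|\mathcal E|/(\gamma N)\le\gamma\alpha.\tag{B.5}$$

*Coverage.* For $i\in G_k$, the error of the center of $PI_i$, multiplied by $c_i$, equals

$$R_i+H_{ii}\xi_i+\hat b_i-b_i,\qquad R_i=\sum_{j\ne i}H_{ij}\xi_j .$$

Because $q_k>w_0$, we have $\kappa_k/a_k\le2\ell^{7/2}m^{-1/4}$. Thus $|H_{ij}\xi_j|\le2\kappa_k\le\epsilon a_k$ for every $j$. An index outside $\mathcal E$ can therefore be missed only if it lies in some $G_k$, has $\nu_i\le a_k^2$, and has $|R_i|>z'v_i$.

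Fix pilot data for which the first two conditions hold. Then $R_i$ is independent of $\chi_i$. It is a sum of independent centered terms bounded by $\epsilon v_i$, and its variance is at most $\gamma H_{ii}/(1-\gamma)+\nu_i\le v_i^2$.

For $x\ge1/2$, the left side of (A.1) bounds $P(|R_i|>xv_i)$. The second entry comes from Bernstein's inequality. The first comes from the Berry–Esseen theorem when the variance is at least $\epsilon v_i^2$, and from Chebyshev's inequality otherwise. Hence $P(|R_i|>z'v_i)\le(1-\gamma)\alpha$. Together with (B.5), this proves (1.2).

*Length.* We first show that $z'\le\{1+o(1)\}z$, uniformly in $\alpha\in[1/m,1/4]$. If $\alpha\ge m^{-1/20}$, then $2\sqrt\epsilon\le\gamma\alpha$, and the first entry of (A.1) gives $z'\le z+C\gamma$. Otherwise the claim follows from the second entry and $z^2\sim2\log(1/\alpha)$. In particular, $z'\le C\sqrt\ell$.

Each layer passes on at most $2d/\kappa_k=q_{k+1}N$ indices. Hence $|\mathcal I_k|\le q_kN$, and at most $w_0N$ indices reach Step IV. For $i\in G_k$, the half-length is at most

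$$z'\{(w_i+\gamma)H_{ii}/(1-\gamma)\}^{1/2}+C\ell a_k .$$

Let $\bar w=N^{-1}\sum_iw_i$. Since $\mathrm{tr}\,H\le d$, the Cauchy–Schwarz inequality bounds $\sum_{i\in G_k}\{(w_i+\gamma)H_{ii}\}^{1/2}$ by $\{dN(\bar w+\gamma)\}^{1/2}$ for $k=1$, and by $(dNq_k)^{1/2}$ for $k\ge2$. Also $\sum_kq_ka_k\le Ca$.

The unclipped lengths do not depend on $\chi$, so conditioning on $A_i=\chi_i=0$ costs only a factor $1/(1-\gamma)$. Averaging over the features as well, we obtain

$$E\,\mathrm{LEN}(PI)\le2z'm^{-1/2}\big\{(E\bar w)^{1/2}+C\sqrt\gamma\big\}+C\ell a+Cw_0 .$$

By (B.1), $|\pi_i-\hat\pi_i|\le Ch_i$, so $E\bar w\le B(P)+C\sqrt{D/N}+m^{-2}$. Substituting the values of $a$, $w_0$ and $D$ proves (2.2). □

### C. Proof of Theorem 2 and Proposition 1

*Proof of Theorem 2(a).* Let $X$ be uniform on the $d$ coordinate vectors. Choose $\theta_0\le1/2$ with $\theta_0(1-\theta_0)=B_0$. Draw the $d$ class probabilities independently and uniformly from $\Theta=[\theta_0-m^{-1/4},\theta_0]$. For large $m$, every resulting law belongs to $\mathcal P_d$ and has $B(P)\le B_0$. Put $\varsigma=\sqrt{B_0/m}$.

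Let $n'$ be the number of observations in the new subject's category, and let $\hat\theta$ be their mean label. With probability tending to one, uniformly in $d$, we have $|n'/m-1|\le m^{-1/4}$ and $[\hat\theta-\varsigma\ell,\hat\theta+\varsigma\ell]\subset\Theta$. On this event the log-likelihood of that category has second derivative $-\varsigma^{-2}\{1+O(m^{-1/4})\}$ throughout $\Theta$. The posterior density $q$ of $\pi(X_{n+1})$ therefore satisfies

$$q(\hat\theta+\varsigma x)\ge\{1-o(1)\}\phi(x)/\varsigma\qquad\text{uniformly for }|x|\le\ell .$$

Put $\lambda=\varsigma/\phi(z)$. Since $\alpha\ge1/m$, we have $z<\ell$ and $\bar\Phi(\ell)=o(\alpha)$. On the same event, every set $PI$ satisfies

$$\mathrm{LEN}(PI)+\lambda\int_{PI^c}q\ \ge\int\min(1,\lambda q)\ \ge\{1-o(1)\}\,\varsigma\,\{2z+\alpha/\phi(z)\}.$$

Take expectations and use (1.2). The prior average of $E\,\mathrm{LEN}(PI)$ is at least

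$$\{1-o(1)\}\varsigma\{2z+\alpha/\phi(z)\}-\varsigma\alpha/\phi(z).$$

Since $z>1$ and $\alpha/\phi(z)\le2/z$, this is $\{2-o(1)\}z\varsigma$. □

*Proof of Theorem 2(b) and Proposition 1.* Both lower bounds use one construction. Let $M=\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha)$. Let $X$ be uniform on $kM$ cells, arranged in $k$ blocks of $M$ cells. Fix $\theta_0\in\{0,1/2\}$ and $t\in(0,1/4]$. Independently, each block is *flat* with probability $1/2$, meaning that $\pi=\theta_0$ throughout it. Otherwise one uniformly chosen cell is *raised* to a value $\theta$ uniform on $[\theta_0,\theta_0+t]$.

Let $Q$ be the law of the data and $X_{n+1}$ given that the new subject's block is flat. Let $Q_\theta$ be their law given that the new subject's cell is raised to $\theta$. These laws differ only in the labels from that cell, whose expected number is $\mu=n/(kM)\le8n\alpha/k$.

If $\theta_0=0$, their total variation distance is at most $\mu t$, and we take $t=\min\{1/4,1/(8\mu)\}$. If $\theta_0=1/2$, it is at most $t\sqrt{2\mu}$ by Pinsker's inequality, and we take $t=\min\{1/4,1/(12\sqrt\mu)\}$. In both cases the distance is at most $1/8$. The new subject lies in a raised cell with probability $1/(2M)$, so coverage requires

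$$\alpha\ge\frac1{2Mt}\int_{\theta_0}^{\theta_0+t}Q_\theta(\theta\notin PI)\,d\theta\ge\frac1{2M}\Big\{\frac78-\frac{E_Q\mathrm{LEN}(PI)}t\Big\}.$$

Since $2M\alpha\le1/2$, we get $E_Q\mathrm{LEN}(PI)\ge3t/8$. The prior average of the expected length is therefore at least $3t/16$.

For Theorem 2(b), take $\theta_0=0$ and $k=\lfloor d/3\rfloor$. Give cell $j$ of a block the features $(1,j,j^2)$ in three coordinates reserved for that block, and zero elsewhere. Points in convex position play a similar role in selective classification (El-Yaniv and Wiener, 2010). Use the logit $-\Lambda$ on a flat block, and $\mathrm{logit}(\theta)-\Lambda(j-j_0)^2$ on a block with raised cell $j_0$.

These laws belong to $\mathcal P_d$. As $\Lambda\to\infty$ they converge uniformly in total variation to the laws above, and the probability on a raised cell remains exactly $\theta$. The preceding inequalities therefore hold in the limit. The Brier risks are at most $t/M+e^{-\Lambda}\le k/(8n)+e^{-\Lambda}$, which is below $1/m$ for large $\Lambda$. Finally, $t\ge c\min\{1,1/(m\alpha)\}$.

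For the lower bound in Proposition 1, take $\theta_0=1/2$ and $k=p$, and use the $pM\le p'$ cell indicators as features. At most $p$ coefficients are nonzero, and $t\ge c\min\{1,\sqrt{p/(n\alpha)}\}$.

For its upper bound, repeat Lemma 1 with $d=p$, $\gamma=1/2$ and $\delta=\alpha/4$, taking the union of the sieves over the at most $p'^p$ supports. With probability at least $1-\alpha/4$,

$$\sum_i(\hat\pi_i-\pi_i)^2\le D_2:=Cp\log(ep'n).$$

Conditioning on the new subject's label being unrevealed costs a factor of two. So the interval $\hat\pi_i\pm u$ has miscoverage at most $2\{\alpha/4+D_2/(Nu^2)\}$. Take $u=2\sqrt{D_2/(N\alpha)}$. □

## References

Armstrong, T. B., M. Kolesár, and M. Plagborg-Møller (2022). Robust empirical Bayes confidence intervals. *Econometrica 90*, 2567–2602.

Baraud, Y. and J. Chen (2024). Robust estimation of a regression function in exponential families. *Journal of Statistical Planning and Inference 233*, 106167.

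Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics 14*, 3487–3524.

Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory 37*, 1034–1054.

Cai, T. T., M. Low, and Z. Ma (2014). Adaptive confidence bands for nonparametric regression functions. *Journal of the American Statistical Association 109*, 1054–1070.

Chardon, H., R. Pathak, and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. *arXiv:2608.02507*.

Clarkson, K. L. and P. W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry 4*, 387–421.

Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*, pp. 181–190.

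Devroye, L. and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.

El-Yaniv, R. and Y. Wiener (2010). On the foundations of noise-free selective classification. *Journal of Machine Learning Research 11*, 1605–1641.

Guo, Z., P. Rakshit, D. S. Herman, and J. Chen (2021). Inference for the case probability in high-dimensional logistic regression. *Journal of Machine Learning Research 22*(254), 1–54.

He, X. and Q.-M. Shao (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis 73*, 120–135.

Li, Y. and M. M. Engelhard (2026). Extending ROC analysis to uncertainty-aware risk prediction with an interval-based AUC (iAUC). *arXiv:2602.04775*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique.

Sur, P. and E. J. Candès (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences 116*, 14516–14525.

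Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Zheng, Z., B. Yang, and P. X.-K. Song (2025). Classification uncertainty quantification: A comparison between bootstrap and conformal ROC confidence bands. *Statistica Sinica*, preprint SS-2025-0127, doi:10.5705/ss.202025.0127.
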